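\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ND}{\mathcal{N}_D}
\newcommand{\dK}{\mathsf{d}_K}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\title{A Short Proof of Statistical Robustness for the\\
Modified Late Arrival Penalised User Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
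In a recent paper \cite{LX24}, Li and Xu smooth the lateness penalty in Watling's late arrival penalised user equilibrium (LAPUE) and prove that the modified equilibrium (MLAPUE) is statistically robust. In the Kantorovich metric, the law of its sample average estimator is a Lipschitz function of the distribution generating the data, uniformly in the sample size. Their proof combines a Lipschitz estimate for Jacobians, an implicit function theorem over a Banach space of mappings, and a chain of local estimates along a finite net of distributions. We prove the theorem under the same hypotheses with none of the three. Subdividing segments shows that the Lipschitz constant of the equilibrium is approached near a single distribution. The definition of strong regularity, used once at that distribution, then bounds it. The resulting bound is attained in an example, and it omits a term of the original bound that diverges as the smoothing is removed. The argument also covers Watling's unsmoothed model under a nonsmooth form of strong regularity.
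\end{abstract}

\textbf{Key words.} MLAPUE, strong regularity, Kantorovich metric, data perturbation, statistical robustness

\section{Introduction}

A traffic flow is in user equilibrium, in the sense of Wardrop \cite{Wardrop52}, when every route in use is a cheapest route between its origin and destination. Smith \cite{Smith79} and Dafermos \cite{Dafermos80} express this condition as a variational inequality. Watling \cite{Watling06} allows travel times to be random and charges travellers for arriving late, which leads to the LAPUE model. When such an equilibrium is computed from a sample, the sample may come from a distribution $Q$ other than the true distribution $P$. One then wants to know how far the law of the computed equilibrium can move.

Questions of this kind belong to the theory of statistical robustness. Cont et al.\ \cite{CDS10} and Kr\"atschmer et al.\ \cite{KSZ14} give qualitative answers for risk measures. Guo and Xu \cite{GX21} and Wang et al.\ \cite{WXM20} obtain quantitative bounds, and Guo and Xu \cite{GX23} take up the question for stochastic generalized equations. A Lipschitz bound for a statistical functional is known to pass to the laws of its plug-in estimators, see \cite[Lemma 1]{GX21} and Bobbia et al.\ \cite[Corollary 2.6]{BDV19}. The real task is therefore to show that the equilibrium is a globally Lipschitz function of the distribution.

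A second line of work concerns Lipschitz dependence of solutions on parameters. Robinson \cite{Robinson80} introduces strong regularity and proves a local implicit function theorem under it. Dontchev et al.\ \cite{DKRV13} and Mehrabinezhad et al.\ \cite[Corollary 4.6]{MPU18} derive Lipschitz continuity of solution trajectories on an interval from strong regularity at each point. A common way to globalize such estimates is to make the regularity uniform by a finite covering, see for instance Roubal and Valdman \cite{RV24}.

Li and Xu \cite{LX24} bring the two lines together. They replace Watling's penalty by a smooth one with parameter $t>0$. Their main theorem \cite[Theorem 3.3]{LX24} asserts statistical robustness of the resulting equilibrium, and it rests on a global stability theorem \cite[Theorem 3.2(ii)]{LX24}. The proof of the latter, which is the only one we know of, has three stages. (a) A case analysis shows that the Jacobian of the disutility is Lipschitz in the random parameter, with a constant of order $1/t$. (b) An implicit function theorem for $C^1$ perturbations gives a local Lipschitz estimate around every distribution. (c) Finitely many of these neighbourhoods cover the set of distributions, and the estimates are chained along a segment.

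In this paper we give a shorter proof. First, we use segments and compactness at the start of the argument, to single out one distribution $P_*$ near which the worst difference quotients occur. No covering or chaining is then needed. Second, the equilibria are given by hypothesis, so we do not construct them with an implicit function theorem. We substitute them into the linearized problem at $P_*$. Third, this substitution needs only continuity of the Jacobian, so stage (a) and its term of order $1/t$ disappear. The only imported results are two textbook facts on convergence of probability measures, which \cite{LX24} uses as well.

The individual devices are classical. Subdivision is the usual way to prove a mean value inequality. Treating the nonlinear remainder as a perturbation of the linearized problem is Robinson's idea \cite{Robinson80}. The last step, from stability to robustness, is the standard exchange of one sample point at a time. What we add is the way they are combined.

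Section~\ref{sec:model} describes the model. Section~\ref{sec:robust} states the stability and robustness theorems, followed by two complements. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix, where Appendices~\ref{app:phi}, \ref{app:stability} and~\ref{app:robust} make up the whole proof of the main theorem.

Our notation is as follows.
\begin{itemize}
\item $N$, $A$: the numbers of paths and arcs;
\item $\Delta$, $\Pi$, $q$: the arc--path incidence matrix, the incidence matrix of origin--destination pairs and paths, and the demand vector;
\item $\|\cdot\|$: the Euclidean norm or the induced matrix norm, and $\eta:=\|\Delta\|=\|\Delta^\top\|$;
\item $\Xi\subset\R^k$: a closed set in which the random vector $\xi$ takes its values;
\item $\PP(\Xi)$, $\PP_1(\Xi)$: the probability measures on $\Xi$, and those with finite first moment;
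\item $\dK(P,Q):=\sup\{|\int g\,dP-\int g\,dQ|: g \text{ is $1$-Lipschitz}\}$: the Kantorovich metric, with which $\PP_1(\Xi)$ is always equipped.
\end{itemize}

\section{The MLAPUE model and its sample average approximation}
\label{sec:model}

\subsection{The model}

The feasible path flows form the polytope $D:=\{x\in\R^N_+:\Pi x=q\}$. Let $T(v,\xi)\in\R^A$ be the vector of arc travel times at arc flow $v$. The path travel times are $C(x,\xi):=\Delta^\top T(\Delta x,\xi)$. For $t\ge0$ the lateness penalty is
\[
h(z,t):=\begin{cases}
0, & z\le -t,\\
(z+t)^2/(4t), & -t<z<t,\\
z, & z\ge t.
\end{cases}
\]
Thus $h(z,0)=\max\{z,0\}$. For $t>0$ the derivative $h'$ in $z$ is continuous and takes values in $[0,1]$. The disutility and its expectation are
\[
u_t(x,\xi):=\theta_0 d+\theta_1C(x,\xi)+\theta_2\,h\big(C(x,\xi)-\tau,t\big),
\qquad
\phi_t(x,P):=\E_P[u_t(x,\xi)].
\]
Here $\theta_1>0$, $\theta_2\ge0$, the vector $\theta_0d\in\R^N$ collects fixed path costs, $\tau\in\R^N$ lists the acceptable travel times, and $h$ is applied to each component. An \emph{equilibrium for $P$} is a solution of
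\begin{equation}\label{eq:VI}
0\in\phi_t(x,P)+\ND(x),
\end{equation}
where $\ND(x)$ is the normal cone to $D$ at $x$ (empty if $x\notin D$). It is an MLAPUE if $t>0$ and an LAPUE if $t=0$.

\subsection{Travel times and strong regularity}

As in \cite[Assumption 2.1]{LX24}, we fix a compact convex set $\F\subset\R^N$ whose interior contains the equilibria under consideration. The following assumption consists of Assumptions 2.2(a) and 3.1 of \cite{LX24}. It is in force throughout.

\begin{assumption}\label{asm:T}
The mapping $T(\cdot,\xi)$ is of class $C^1$ for each $\xi\in\Xi$. There is $L>0$ such that $T(v,\cdot)$ and $\nabla_vT(v,\cdot)$ are $L$-Lipschitz on $\Xi$ for each $v\in\Delta\F$.
\end{assumption}

The next proposition contains all that the main proof needs to know about the traffic model. Put
\[
K:=L\eta(\theta_1+\theta_2).
\]

\begin{proposition}[Properties of the expected disutility]\label{prop:phi}
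Let $t\ge0$.
\begin{itemize}
\item[\rm(i)] $\|\phi_t(x,P)-\phi_t(x,Q)\|\le K\,\dK(P,Q)$ for all $x\in\F$ and $P,Q\in\PP_1(\Xi)$.
\item[\rm(ii)] $\phi_t$ is continuous on $(\inter\F)\times\PP_1(\Xi)$. If $t>0$, the Jacobian $\nabla_x\phi_t$ exists and is continuous on the same set.
\end{itemize}
\end{proposition}

\begin{definition}[Strong regularity \cite{Robinson80}]\label{def:SR}
Let $x$ be an equilibrium for $P$, let $J\in\R^{N\times N}$, and put $\ell(z):=\phi_t(x,P)+J(z-x)$. We call $x$ strongly regular for $J$, with constant $c>0$, if there are neighbourhoods $U$ of $x$ and $V$ of $0$ such that, for each $a\in V$, the inclusion
\begin{equation}\label{eq:lin}
a\in\ell(z)+\ND(z)
\end{equation}
has exactly one solution $z=\zeta(a)$ in $U$, and $\zeta$ is $c$-Lipschitz on $V$. When $t>0$ and no matrix is named, we mean $J=\nabla_x\phi_t(x,P)$.
\end{definition}

For $t>0$ this is the notion used in \cite{LX24}. Other matrices $J$ are needed only when $t=0$.

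\subsection{Sample average approximation}

An \emph{equilibrium selection} on a set $\MM\subset\PP_1(\Xi)$ is a mapping $f:\MM\to\inter\F$ such that $f(P)$ solves \eqref{eq:VI} for every $P\in\MM$. If $\MM$ contains the empirical distributions, the selection defines the estimator
\[
\hat f_M(\xi^1,\dots,\xi^M):=f\Big(\frac1M\sum_{i=1}^M\delta_{\xi^i}\Big),
\]
where $\delta_\xi$ is the unit mass at $\xi$. For an independent sample from $P$ its law is $P^{\otimes M}\circ\hat f_M^{-1}$. For perturbed data drawn from $Q$ its law is $Q^{\otimes M}\circ\hat f_M^{-1}$.

\section{Statistical robustness of MLAPUE}
\label{sec:robust}

\subsection{Stability and robustness}

We begin with the dependence of the equilibrium on the distribution.

\begin{theorem}[Stability of MLAPUE]\label{thm:stability}
Let $t>0$ and let $\MM\subset\PP_1(\Xi)$ be nonempty, convex and compact. Let $f$ be a continuous equilibrium selection on $\MM$ such that each $f(P)$ is strongly regular, with some constant $c(P)$. Then there is $P_*\in\MM$ such that
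\begin{equation}\label{eq:stability}
\|f(P)-f(Q)\|\le c(P_*)\,K\,\dK(P,Q)\qquad\text{for all }P,Q\in\MM.
\end{equation}
\end{theorem}

No uniformity in $P$ is assumed for the constants $c(P)$ or for the neighbourhoods in Definition~\ref{def:SR}, and \eqref{eq:VI} may have solutions other than $f(P)$. The theorem applies to the moment classes
\begin{equation}\label{eq:moment}
\MM^\gamma_{M_0}:=\Big\{P\in\PP(\Xi):\int\|\xi\|^\gamma\,P(d\xi)\le M_0\Big\},\qquad \gamma>1,\ M_0>0,
\end{equation}
which are convex and compact even when $\Xi=\R^k$ (Appendix~\ref{app:prelim}). If $\Xi$ is compact and $M_0$ is large, this class is all of $\PP(\Xi)$. That case leads to the main theorem.

\begin{theorem}[Statistical robustness of the MLAPUE estimator]\label{thm:robust}
Let $\Xi$ be compact, and let $f$ and $P_*$ be as in Theorem~\ref{thm:stability} with $\MM=\PP(\Xi)$. Then
\begin{equation}\label{eq:robust}
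\dK\big(P^{\otimes M}\circ\hat f_M^{-1},\,Q^{\otimes M}\circ\hat f_M^{-1}\big)\le c(P_*)\,K\,\dK(P,Q)
\end{equation}
for all $M\ge1$ and all $P,Q\in\PP(\Xi)$.
\end{theorem}

Theorems 3.2(ii) and 3.3 of \cite{LX24} assert, under the same hypotheses,\footnote{Theorem 3.3 of \cite{LX24} invokes a part (iii) of Theorem 3.2, which has only two parts. Its proof uses part (ii), with the moment class identified with $\PP(\Xi)$ as in the discussion following that theorem.} that there is a constant $\tilde C$ for which \eqref{eq:stability} (on the class \eqref{eq:moment}) and \eqref{eq:robust} hold with $c(P_*)K$ replaced by
\begin{equation}\label{eq:LXconstant}
\tilde C\,L\eta\Big(\theta_1+\theta_2+\theta_1\eta+\theta_2\eta+\frac{\theta_2C_0'}{2t}\Big),
\qquad C_0':=\sup_{\F\times\Xi}\|\nabla_xC\|.
\end{equation}
This quantity is at least $\tilde CK$, so both theorems follow with $\tilde C=c(P_*)$. The last three terms in the bracket are not needed. Like $\tilde C$, the number $c(P_*)$ may depend on $t$.

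\subsection{Local stability and the unsmoothed penalty}

Neither of the next two results is used in proving the theorems above. The first is the local statement \cite[Theorem 3.2(i)]{LX24}, whose constant $\kappa$ can be taken to be $2c$. It is an instance of Robinson's theorem, and we include his contraction argument for completeness.

\begin{proposition}[Local stability]\label{prop:local}
Let $t>0$ and let $x_*\in\inter\F$ be a strongly regular equilibrium for $P\in\PP_1(\Xi)$, with constant $c$. There are a closed ball $B$ centred at $x_*$ and $\delta>0$ such that each $Q\in\PP_1(\Xi)$ with $\dK(Q,P)\le\delta$ has exactly one equilibrium in $B$. This equilibrium is a $2cK$-Lipschitz function of $Q$.
\end{proposition}

The second concerns Watling's original model. Li and Xu leave its robustness open \cite[Section 5]{LX24}, because \eqref{eq:LXconstant} diverges as $t\downarrow0$. At $t=0$ the Jacobian may not exist, so the regularity hypothesis has to be restated. Following the idea of Izmailov \cite{Izmailov14}, see also Cibulka and Dontchev \cite{CD16}, we impose it on every member of a set of generalized Jacobians. Let $\mathcal J(x,P)$ be the set of matrices
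\[
\E_P\big[\big(\theta_1I+\theta_2\diag\lambda(\xi)\big)\nabla_xC(x,\xi)\big],
\]
where $\lambda:\Xi\to[0,1]^N$ is Borel, $\lambda_r(\xi)=1$ if $C_r(x,\xi)>\tau_r$, and $\lambda_r(\xi)=0$ if $C_r(x,\xi)<\tau_r$. This set is a single matrix when the ties $C_r(x,\xi)=\tau_r$ have probability zero.

\begin{theorem}[Statistical robustness of the LAPUE estimator]\label{thm:LAPUE}
Let $t=0$ and let $\Xi$ be compact. Let $f$ be a continuous equilibrium selection on $\MM=\PP(\Xi)$ such that each $f(P)$ is strongly regular for every $J\in\mathcal J(f(P),P)$, with some constant $c(P,J)$. Then there are $P_*\in\MM$ and $J\in\mathcal J(f(P_*),P_*)$ such that \eqref{eq:stability} and \eqref{eq:robust} hold with $c(P_*,J)$ in place of $c(P_*)$.
\end{theorem}

\section{Example: a network of parallel arcs}
\label{sec:example}

Join one origin to one destination by parallel arcs, so that $\Delta=I$. Let $\Xi$ be compact and $D\subset\inter\F$. Suppose that $T_a$ depends on the flow only through $v_a$, with $\partial T_a/\partial v_a\ge\mu>0$. For every $t\ge0$, \eqref{eq:VI} is then the optimality condition of a strictly convex program on $D$, so it has a unique solution $f(P)$. The mapping $f$ has a closed graph and takes values in the compact set $D$, so it is continuous. The Jacobians for $t>0$ and the members of $\mathcal J(f(P),P)$ are diagonal matrices with diagonal entries at least $\theta_1\mu$. Hence \eqref{eq:lin} describes a strongly convex quadratic program, and strong regularity holds with $c=1/(\theta_1\mu)$. Theorems~\ref{thm:robust} and~\ref{thm:LAPUE} give the constant $L(\theta_1+\theta_2)/(\theta_1\mu)$ for all $t\ge0$.

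To see that equality can hold in \eqref{eq:robust}, take two arcs, unit demand, and
\[
\Xi=[-\tfrac14,\tfrac14],\qquad T(v,\xi)=(1+v_1+\xi,\ 1+v_2-\xi),\qquad \theta_0=0,\qquad \tau=(\tfrac12,\tfrac12),\qquad 0<t<\tfrac14.
\]
Near $D$ the penalty is in its linear range. Therefore $\nabla_x\phi_t=(\theta_1+\theta_2)I$ and $f(P)=(\frac12-\E_P\xi,\ \frac12+\E_P\xi)$. We may take $L=\sqrt2$ and $c(P)=1/(\theta_1+\theta_2)$, which gives $c(P_*)K=\sqrt2$. For $P=\delta_\xi$ and $Q=\delta_{\xi'}$, both sides of \eqref{eq:robust} equal $\sqrt2\,|\xi-\xi'|$ for every $M$.

\section{Concluding remarks}
\label{sec:conclusion}

The robustness theorem of Li and Xu follows from one use of the definition of strong regularity, at a distribution found by subdivision. The traffic model enters only through Proposition~\ref{prop:phi}, so the proof applies to any finite-dimensional stochastic generalized equation with those two properties. In particular, for compact $\Xi$ the Lipschitz condition on $\nabla_vT$ can be weakened to joint continuity.

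Two limitations remain. As in \cite{LX24}, the existence of a continuous and strongly regular selection is a hypothesis, and it fails when equilibrium path flows are not isolated. Also, Theorem~\ref{thm:LAPUE} assumes regularity of the unsmoothed problem itself. We do not claim that this follows from regularity of the smoothed problems.

\appendix
\section*{Appendix}

\section{Preliminaries}
\label{app:prelim}

Let $\Xi$ be any closed subset of a Euclidean space. A real $1$-Lipschitz function on $\Xi$ extends to one on the whole space, so either domain may be used in the definition of $\dK$. We need two standard facts.
\begin{itemize}
\item[(K1)] For $P_n,P\in\PP_1(\Xi)$ the following are equivalent: (a) $\dK(P_n,P)\to0$; (b) $P_n\to P$ weakly and $\int\|\xi\|\,dP_n\to\int\|\xi\|\,dP$; (c) $\int g\,dP_n\to\int g\,dP$ for every continuous $g$ of at most linear growth. See \cite[Remark 6.5, Definition 6.8 and Theorem 6.9]{Villani09}.
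\item[(K2)] The class \eqref{eq:moment} is compact for $\dK$. Indeed, it is tight and weakly closed, hence weakly compact by Prokhorov's theorem. Since $\gamma>1$, the function $\|\xi\|$ is uniformly integrable over the class, so weak convergence within the class implies (b).
\end{itemize}

\section{Proof for Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:phi}}
\label{app:phi}

Part (i). Since $h(\cdot,t)$ is $1$-Lipschitz and $C(x,\cdot)$ is $L\eta$-Lipschitz, $u_t(x,\cdot)$ is $K$-Lipschitz. Apply the definition of $\dK$ to $e^\top u_t(x,\cdot)/K$ and take the supremum over unit vectors $e$.

Part (ii). By Assumption~\ref{asm:T}, $T$ and $\nabla_vT$ are jointly continuous on $\Delta\F\times\Xi$ and bounded there by a multiple of $1+\|\xi\|$. The same then holds on $\F\times\Xi$ for $u_t$ and, when $t>0$, for
\[
\nabla_xu_t=\big(\theta_1I+\theta_2\diag h'(C-\tau,t)\big)\nabla_xC .
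\]
Dominated convergence gives $\nabla_x\phi_t(x,P)=\E_P[\nabla_xu_t(x,\xi)]$. If $(x_n,P_n)\to(x,P)$, then
\[
\dK(\delta_{x_n}\otimes P_n,\ \delta_x\otimes P)\le\|x_n-x\|+\dK(P_n,P)\to0 .
\]
Both continuity claims now follow from (K1) on $\F\times\Xi$. \qed

\section{Proofs for Section~\ref{sec:robust}}

We write $\phi$ for $\phi_t$.

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:stability}

We may assume that $\MM$ has more than one element. For distinct $P,Q\in\MM$ put
\[
\rho(P,Q):=\frac{\|f(P)-f(Q)\|}{\dK(P,Q)},
\]
and let $\Lambda\in[0,\infty]$ be the supremum of $\rho$.

\medskip\noindent\emph{Step 1: choice of $P_*$.}
Cut the segment from $P$ to $Q$ into $n$ equal pieces. The ends of each piece lie in $\MM$ and differ by $(Q-P)/n$, so their distance is $\dK(P,Q)/n\le\diam(\MM)/n$. By the triangle inequality, the ends of some piece have quotient at least $\rho(P,Q)$. Apply this to the $n$th term of a sequence of pairs along which $\rho\to\Lambda$, and then use compactness to pass to a subsequence. We obtain $P_n\ne Q_n$ and $P_*$ in $\MM$ with
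\[
\rho(P_n,Q_n)\to\Lambda,\qquad P_n\to P_*,\qquad Q_n\to P_* .
\]
Since $f$ is continuous, $x_n:=f(P_n)$ and $y_n:=f(Q_n)$ both tend to $x_*:=f(P_*)$.

\medskip\noindent\emph{Step 2: linearization at $P_*$.}
Put $J:=\nabla_x\phi(x_*,P_*)$ and $J_n:=\int_0^1\nabla_x\phi\big(y_n+s(x_n-y_n),P_n\big)\,ds$. By Proposition~\ref{prop:phi}(ii),
\begin{equation}\label{eq:secant}
\phi(x_n,P_n)-\phi(y_n,P_n)=J_n(x_n-y_n),\qquad J_n\to J .
\end{equation}
Let $\ell$, $\zeta$ and $c=c(P_*)$ be as in Definition~\ref{def:SR} for $x_*$, $P_*$ and $J$, and set
\[
a_n:=\ell(x_n)-\phi(x_n,P_n),\qquad b_n:=\ell(y_n)-\phi(y_n,Q_n).
\]
The equilibrium conditions for $x_n$ and $y_n$ read $a_n\in\ell(x_n)+\ND(x_n)$ and $b_n\in\ell(y_n)+\ND(y_n)$. Continuity of $\phi$ gives $a_n,b_n\to0$. As $x_n,y_n\to x_*$, it follows that $x_n=\zeta(a_n)$ and $y_n=\zeta(b_n)$ for large $n$. By \eqref{eq:secant} and Proposition~\ref{prop:phi}(i),
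\begin{align*}
\|x_n-y_n\|\le c\,\|a_n-b_n\|
&=c\,\big\|(J-J_n)(x_n-y_n)+\phi(y_n,Q_n)-\phi(y_n,P_n)\big\|\\
&\le c\,\|J-J_n\|\,\|x_n-y_n\|+cK\,\dK(P_n,Q_n).
\end{align*}
Thus $\big(1-c\|J-J_n\|\big)\,\rho(P_n,Q_n)\le cK$. Letting $n\to\infty$ gives $\Lambda\le cK$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

Write $c=c(P_*)$ and let $g:\R^N\to\R$ be $1$-Lipschitz. Moving one sample point from $\xi$ to $\xi'$ moves the empirical distribution by at most $\|\xi-\xi'\|/M$ in $\dK$. By \eqref{eq:stability}, the bounded function $G:=g\circ\hat f_M$ is therefore $(cK/M)$-Lipschitz in each of its $M$ arguments. Put $\nu_j:=Q^{\otimes j}\otimes P^{\otimes(M-j)}$. Integrating first in the $j$th argument and using the definition of $\dK$, we get
\[
\Big|\int G\,d\nu_j-\int G\,d\nu_{j-1}\Big|\le\frac{cK}{M}\,\dK(P,Q),\qquad j=1,\dots,M.
\]
Summing over $j$ and taking the supremum over $g$ gives \eqref{eq:robust}. \qed

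\subsection{Proof of Proposition~\ref{prop:local}}

Take $\ell,U,V,\zeta$ from Definition~\ref{def:SR} and put $R(x,Q):=\ell(x)-\phi(x,Q)$. Both $R$ and $\nabla_xR$ are continuous and vanish at $(x_*,P)$. Choose a closed ball $B\subset U\cap\inter\F$ with centre $x_*$ and radius $\varepsilon>0$, and $0<\delta\le\varepsilon/(2cK)$, such that $R(x,Q)\in V$ and $\|\nabla_xR(x,Q)\|\le1/(2c)$ whenever $x\in B$ and $\dK(Q,P)\le\delta$. For such $Q$, the equilibria in $B$ are exactly the fixed points in $B$ of $S_Q(x):=\zeta(R(x,Q))$. For $x,y\in B$ and $Q,Q'$ within distance $\delta$ of $P$, Proposition~\ref{prop:phi}(i) gives
\begin{equation}\label{eq:contraction}
\|S_Q(x)-S_{Q'}(y)\|\le\tfrac12\|x-y\|+cK\,\dK(Q,Q').
\end{equation}
Since $S_P(x_*)=x_*$, this shows that $S_Q$ is a contraction of $B$ into itself, so it has exactly one fixed point. Applying \eqref{eq:contraction} to the fixed points of $S_Q$ and $S_{Q'}$ gives the Lipschitz constant $2cK$. \qed

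\subsection{Proof of Theorem~\ref{thm:LAPUE}}

Appendices~\ref{app:stability} and~\ref{app:robust} use the condition $t>0$ only to obtain \eqref{eq:secant}. So carry out Step 1 as before. It suffices to establish \eqref{eq:secant} along a subsequence, for some matrices $J_n$ and some $J\in\mathcal J(x_*,P_*)$.

Let $\lambda_{n,r}(\xi)$ be the Lebesgue measure of the set of $s\in[0,1]$ for which $sC_r(x_n,\xi)+(1-s)C_r(y_n,\xi)>\tau_r$. This is a Borel function of $\xi$, and
\[
h(C_r(x_n,\xi)-\tau_r,0)-h(C_r(y_n,\xi)-\tau_r,0)=\lambda_{n,r}(\xi)\big(C_r(x_n,\xi)-C_r(y_n,\xi)\big).
\]
Hence the identity in \eqref{eq:secant} holds with
\[
J_n:=\E_{P_n}\big[\big(\theta_1I+\theta_2\diag\lambda_n(\xi)\big)H_n(\xi)\big],
\qquad
H_n(\xi):=\int_0^1\nabla_xC\big(y_n+s(x_n-y_n),\xi\big)\,ds .
\]
Since $\Xi$ is compact, $H_n$ converges uniformly to the continuous function $\nabla_xC(x_*,\cdot)$. Likewise $C(x_n,\cdot)$ and $C(y_n,\cdot)$ converge uniformly to $C(x_*,\cdot)$.

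The measures $\lambda_{n,r}P_n$ lie between $0$ and $P_n$. Along a subsequence they converge weakly, for every $r$, to a measure between $0$ and $P_*$. By the Radon--Nikodym theorem the limit is $\lambda_rP_*$ for a Borel function $\lambda_r:\Xi\to[0,1]$. Taking limits row by row, we obtain
\[
J_n\to J:=\E_{P_*}\big[\big(\theta_1I+\theta_2\diag\lambda(\xi)\big)\nabla_xC(x_*,\xi)\big].
\]
If a continuous function $g$ on $\Xi$ has compact support in the relatively open set $\{C_r(x_*,\cdot)>\tau_r\}$, then $\lambda_{n,r}=1$ on that support for large $n$, so $\int g\lambda_r\,dP_*=\int g\,dP_*$. Thus $\lambda_r=1$ holds $P_*$-almost everywhere on this set. In the same way $\lambda_r=0$ holds $P_*$-almost everywhere on $\{C_r(x_*,\cdot)<\tau_r\}$. Changing $\lambda$ on a null set shows that $J\in\mathcal J(x_*,P_*)$. \qed

\end{document}
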